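# Sharp Thresholds for the MAP Problem in Bayesian Networks with Random Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the (partial) maximum a posteriori (MAP) problem when an adversary fixes the network and each unobserved variable is then queried independently with a fixed probability $0<q<1$. Suppose that the moral graph, with the evidence removed, has maximum degree $\Delta\ge3$, and that the number of states is bounded by a sufficiently large constant depending on $\Delta$. We show that the complexity changes sharply where $\lambda=(1-q)(\Delta-1)$ equals one. In trees, MAP is polynomial with high probability for $\lambda<1$ and NP-hard for $\lambda>1$. At $\lambda=1$ it takes time $2^{O(\log^3n)}$ on $n$ nodes, up to a factor polynomial in the input size, and the exponent 3 is optimal under the randomized exponential time hypothesis. In general networks, an NP oracle suffices for $\lambda<1$, while the problem is $\mathrm{NP^{PP}}$-hard for $\lambda>1$. In grid networks, an NP oracle suffices for $q\ge1/2$, and the problem is $\mathrm{NP^{PP}}$-hard for $q<1/2$. All hardness results use randomized reductions, which must choose the probability tables without knowing which variables will be maximized.

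## 1. Introduction

The MAP problem asks for a most probable joint state of some variables of a Bayesian network, given evidence, with all remaining variables summed out. Park and Darwiche [2] proved that it is $\mathrm{NP^{PP}}$-complete. De Campos [1] proved that it is NP-hard in trees with a bounded number of states, and inapproximable in trees without that bound. He also gave a fully polynomial approximation scheme for bounded treewidth and cardinality. Later work reduced the number of states needed for hardness in trees to three [3, 4].

These reductions place the MAP variables with care. De Campos observed [1, Section 4] that MAP variables cut a network into pieces, so that the exponential cost depends only on how many of them are visible to each other. He suggested that MAP should therefore be fast in a tree when they are placed at random. Indeed, the hard networks of bounded cardinality in [1] become easy when any fixed fraction of their variables is queried at random. Random placement is also a common way to generate benchmarks [5]. This raises the question of whether the hardness of MAP comes from a few unusual queries, or whether a network can be hard for most of its queries.

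We answer this question with sharp thresholds. Let $q$ be the density of MAP variables, and let $\Delta\ge3$ bound the degree of the moral graph after the evidence is removed. Put $\lambda=(1-q)(\Delta-1)$ and $\alpha=\log\lambda/\log(\Delta-1)$. Table 1 gives the results.

Table 1: MAP with a random query. Factors polynomial in the input size are omitted. With bounded cardinality, hardness needs a sufficiently large constant bound. The exponents $3$ and $\alpha$ are optimal under the randomized exponential time hypothesis. Inapproximability assumes that NP has no randomized quasi-polynomial algorithms.

| Networks | $\lambda<1$ | $\lambda=1$ | $\lambda>1$ |
|---|---|---|---|
| Trees, bounded cardinality | polynomial | $2^{O(\log^3 n)}$ | NP-hard; $2^{n^{\alpha+o(1)}}$ |
| Trees, any cardinality | quasi-polynomial | quasi-polynomial | inapproximable |
| Any graph, bounded cardinality | polynomial with an NP oracle | not settled here | $\mathrm{NP^{PP}}$-hard |

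For grid networks of bounded cardinality the threshold is $q=1/2$, and the critical point lies on the easier side. For trees, the suggestion in [1] is correct when $\lambda<1$, but at every density it fails once the degree is large enough.

The algorithms combine variable elimination with estimates from percolation theory. The main work is in the lower bounds, because every variable has to behave usefully both when it is maximized and when it is summed. We construct tables in which these two behaviours can be prescribed separately.

The closest earlier results concern other problems. Bennett, Reichman and Shinkar [6] show that several NP-hard problems stay hard when parts of a worst-case instance are deleted at random. Browne et al. [7] find a transition in the power of quantum cluster states at a percolation threshold. In our model nothing is deleted: the randomness chooses the operator applied to each variable. Our tables draw on Turakainen's simulation of signed weights by probabilities [8] and on the use of leading-order terms in perturbation gadgets [9]. The use of a concave quadratic to test a subset sum follows [1].

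## 2. Background

A Bayesian network consists of a directed acyclic graph on $n$ discrete variables and a rational table $p(x_v\mid\pi_v)$ for each variable $v$ given its parents. The joint distribution is the product of the tables. We write $N$ for the input size in bits and $z$ for the largest cardinality.

The network is a *tree* if it is connected and each node has at most one parent. It is a *grid* if its nodes form a square array with arcs $(i,j)\to(i+1,j)$ and $(i,j)\to(i,j+1)$. Evidence $\mathbf e$ always has positive probability.

**Definition 1** *A* query *is a set $M$ of unobserved variables, called MAP variables. The other unobserved variables are* hidden. *A* MAP solution *is an instantiation $\mathbf y$ of $M$ that maximizes $p(\mathbf y,\mathbf e)$.*

*The* interaction graph *has the unobserved variables as vertices, and joins two of them when they occur in a common table. A* cluster *is a connected component of its subgraph on the hidden variables. The* visibility *$\kappa$ of the query is the largest number of MAP variables adjacent to one cluster.*

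The degree and treewidth of a network refer to its interaction graph. Throughout, $\Delta\ge3$ and the rational $q\in(0,1)$ are constants, and

$$d=\Delta-1,\qquad h=1-q,\qquad \lambda=hd,\qquad \alpha=\log\lambda/\log d .$$

**Definition 2** *A* random query of density $q$ *contains each unobserved variable independently with probability $q$. An algorithm* solves MAP at density $q$ *on a class if, for every network and evidence in the class, it returns a MAP solution with probability at least $2/3$ over the query and its own random choices.*

*MAP is $\mathcal C$-hard at density $q$ if any such algorithm, used as a subroutine, decides every problem of $\mathcal C$ in randomized polynomial time with bounded error.*

We reduce from two problems. *Exact Cover* asks whether some of $m$ given sets partition a given universe. It is NP-complete. The randomized exponential time hypothesis (rETH) states that bounded-error algorithms for 3-SAT need time exponential in the number of variables. By sparsification [10] and the usual linear-size reduction, rETH excludes time $2^{o(m)}$ for Exact Cover with $m$ sets and $O(m)$ elements.

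*E-MAJSAT* asks whether a Boolean formula $\phi(x,u)$ has an $x$ for which more than half of the assignments $u$ satisfy it. It is $\mathrm{NP^{PP}}$-complete [11]. By Toda's theorem [12], it has no randomized polynomial algorithm with an NP oracle unless the polynomial hierarchy collapses.

The moral graph of a grid is a box of the triangular lattice. We use the following facts about this lattice when its sites are marked independently [13, 14].

- (P1) A rectangle has either an unmarked crossing in one direction or a marked crossing in the other.
- (P2) If the marking probability is below $1/2$, a given site lies in a marked component with at least $k$ sites with probability $e^{-\Omega(k)}$.
- (P3) If the marking probability is at least $1/2$, rectangles of bounded aspect ratio have a marked lengthwise crossing with probability bounded away from zero.
- (P4) Increasing events are positively correlated (Harris). An increasing event of probability $a$ occurs $k$ times on disjoint sets of sites with probability at most $a^k$ (van den Berg and Kesten).

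## 3. Complexity results

This section proves three kinds of hardness for random queries:

- exact MAP in trees of bounded cardinality (Theorem 5 and Corollary 6);
- approximate MAP in trees of unbounded cardinality (Theorem 7);
- $\mathrm{NP^{PP}}$-hardness in networks of bounded degree and in grids (Theorems 10 and 11).

They share one construction, which we describe first.

Take a directed acyclic graph in which every node has at most $\Delta$ parents and at most $\Delta$ children. A *colouring* $c$ gives each arc a colour in $\{0,\dots,r\}$, where colour $0$ is called *blank*. Let $|c|$ be the number of non-blank arcs, and let $\emptyset$ denote an entirely blank colouring. At a node $v$, the letters $i$ and $o$ denote colourings of the incoming and outgoing arcs.

A *specification* consists of rationals $T_v(i,o)$ and $S_v(y,i)$, for $y\in\{0,1\}$, such that

$$T_v(\emptyset,\emptyset)=1,\qquad T_v(i,\emptyset)=0\ \text{ for } i\neq\emptyset,\qquad S_v(y,\emptyset)=1+b_vy\ \text{ with } |b_v|\le\tfrac1{10}. \tag{1}$$

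All other values are arbitrary numbers in $[-1,1]$. The function $T_v$ describes $v$ when it is summed, and $S_v$ describes $v$ when it is instantiated. Put

$$\theta=\frac1{320\Delta^2},\qquad \tau=\frac1{40(r+1)^\Delta},\qquad \varepsilon=\theta\tau .$$

Given a set $I$ of instantiated nodes, call an arc *open* if its tail is not in $I$. For $\mathbf y\in\{0,1\}^I$ define

$$Z_I(\mathbf y)=\sum_c\varepsilon^{|c|}\prod_{v\notin I}T_v(c_v^{\rm in},c_v^{\rm out})\prod_{v\in I}S_v(y_v,c_v^{\rm in}), \tag{2}$$

where the sum is over the colourings in which every non-blank arc is open.

**Lemma 3** *From a specification one can compute in polynomial time positive tables in which a node with $k$ children has $(2r+1)^k+2$ states, two of them called $0$ and $1$, with the following properties.*

*(a) In any complete instantiation, changing a state outside $\{0,1\}$ to $0$ strictly increases the probability. Hence MAP solutions use only the states $0$ and $1$.*

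*(b) For every $I$ and every $\mathbf y\in\{0,1\}^I$, we have $p(\mathbf y)=(2/5)^{|I|}Z_I(\mathbf y)$.*

**Proof** The other states of $v$ are the vectors $s\in\{-r,\dots,r\}^k$, indexed by its outgoing arcs. Write $*$ for the zero vector. State $s$ sends the signal $s_e$ along arc $e$, and the states $0$ and $1$ send the signal $0$.

For a signal $\sigma$, let $\chi_0(\sigma)=1$. For $j\ge1$, let $\chi_j(\sigma)=\pm1$ if $\sigma=\pm j$, and $\chi_j(\sigma)=0$ otherwise. Multiplying over arcs defines $\chi_o(x)$ for a state $x$ of $v$, and $\chi_i(\pi)$ for an instantiation $\pi$ of its parents.

For each $i$, define a function $w_i$ on the states of $v$. For $y\in\{0,1\}$, and for $s\ne *$ with $o=(|s_e|)_e$, put

$$w_i(y)=\tfrac25S_v(y,i),\qquad w_i(s)=2^{-|o|}\Big(2\tau\,[i=\emptyset]+\tau^{|o|}\chi_o(s)\,T_v(i,o)\Big).$$

Choose $w_i(*)$ so that $\sum_xw_i(x)=[i=\emptyset]$. We claim that

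$$\sum_xw_i(x)\chi_o(x)=\tau^{|o|}T_v(i,o)\quad\text{for all } i,o. \tag{3}$$

For $o=\emptyset$ this follows from (1) and the choice of $w_i(*)$. For $o\neq\emptyset$, only vectors $s$ whose colouring $o'=(|s_e|)_e$ extends $o$ contribute. Fix $o'$ and sum over the signs of $s$. The first term of $w_i(s)$ cancels, and the second cancels unless $o'=o$. What remains is (3).

The table of $v$ is

$$p(x\mid\pi)=\sum_i\theta^{|i|}\chi_i(\pi)\,w_i(x),$$

which sums to one over $x$. The definitions give

$$w_\emptyset(0)=0.4,\quad w_\emptyset(1)\ge0.36,\quad 2^{-|o|}\tau\le w_\emptyset(s)\le\tfrac32\tau,\quad 0.11\le w_\emptyset(*)\le0.24 .$$

For $i\ne\emptyset$ we have $|w_i(y)|\le0.4$, $|w_i(s)|\le2^{-|o|}\tau$ and $|w_i(*)|\le0.8$. Thus $|w_i(x)|\le8w_\emptyset(x)$ for every $x$. Moreover,

$$\sum_{i\neq\emptyset}\theta^{|i|}|\chi_i(\pi)|\le(1+\theta)^\Delta-1\le2\theta\Delta .$$

So $p(x\mid\pi)/w_\emptyset(x)$ lies in $[1-\zeta,1+\zeta]$, where $\zeta=1/(20\Delta)$. In particular, the tables are positive.

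The change in (a) affects at most $2\Delta$ tables. It multiplies the probability by at least

$$\frac{0.4}{0.24}\Big(\frac{1-\zeta}{1+\zeta}\Big)^{2\Delta}\ge\frac53(1-4\Delta\zeta)>1 .$$

For (b), expand the product of the tables. Choosing $i$ at every node is the same as choosing a colouring. Collecting the factors $\chi$ at the tails of the arcs gives

$$p(\mathbf x)=\sum_c\theta^{|c|}\prod_vw_{c_v^{\rm in}}(x_v)\,\chi_{c_v^{\rm out}}(x_v).$$

Sum out each $v\notin I$ using (3). For $v\in I$, the factor $\chi_{c_v^{\rm out}}(y_v)$ is one if all outgoing arcs are blank, and zero otherwise. This gives (b). $\square$

We apply the lemma first to trees. Divide a query into *groups*: two MAP variables are in the same group if their parents are in the same cluster. A MAP variable without a hidden parent forms a group alone. The next lemma makes every group solve its own subset sum problem, whatever the groups turn out to be.

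**Lemma 4** *Take a rooted tree with $n$ nodes, height $H$ and at most $d$ children per node. Let $t$ and $a_v$, one for each node, be vectors in $\mathbb Z^r$ with entries of absolute value at most $A\ge1$. Put $D=4n^2rA^2$ and $\delta=\varepsilon^{2H}/(8D^2)$.*

*One can compute in polynomial time tables as in Lemma 3 such that the following holds for every query $M$. If $\mathbf y\in\{0,1\}^M$ does not minimize*

$$\Phi_M(\mathbf y)=\sum_{\text{groups }B}\Big\|\sum_{v\in B}y_va_v-t\Big\|^2,$$

*then $p(\mathbf y)$ is at most $1-\delta/2$ times the MAP probability.*

**Proof** Let $\ell(v)$ be the depth of $v$, and let $\mu=1/(2D)$. Thus $2\delta=\mu^2\varepsilon^{2H}$. For $o\neq\emptyset$ define $T_v(i,o)$ as follows.

- It is $1$ if exactly one outgoing arc is non-blank and the incoming arc has the same colour.
- It is $-\varepsilon^{2\ell(v)}$ if $i=\emptyset$ and exactly two outgoing arcs are non-blank, with equal colours.
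- It is $0$ otherwise.

For an incoming colour $j\ge1$ put $S_v(y,j)=\mu\,\varepsilon^{H-\ell(v)}\,y\,a_{v,j}$. Finally, put $b_v=\delta\,(2\langle a_v,t\rangle-\|a_v\|^2)$. These numbers satisfy the bounds required of a specification.

In a nonzero term of (2), the non-blank arcs form disjoint paths of one colour each. Such a path has a hidden interior and joins two MAP variables $u,v$ of the same group. Every such pair is joined by exactly one path. If its top node is $x$ and its colour is $j$, its weight is

$$\varepsilon^{\ell(u)+\ell(v)-2\ell(x)}\cdot\big(-\varepsilon^{2\ell(x)}\big)\cdot S_u(y_u,j)\,S_v(y_v,j)=-2\delta\,y_uy_v\,a_{u,j}a_{v,j}.$$

The weight therefore does not depend on the length or position of the path.

Now expand also the factors $1+b_vy_v$. Every term of $Z_M(\mathbf y)$ is a product of distinct elementary factors, each of which is a path weight or a number $b_vy_v$. No set of elementary factors is used twice, and each factor occurs once on its own. If there are $g$ groups, then $y_v^2=y_v$ shows that the elementary factors sum to $\delta(g\|t\|^2-\Phi_M(\mathbf y))$.

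Their absolute values sum to at most $\delta D$. The products of two or more therefore contribute at most $e^{\delta D}-1-\delta D\le(\delta D)^2\le\delta/8$. Hence

$$\big|Z_M(\mathbf y)-1-\delta\big(g\|t\|^2-\Phi_M(\mathbf y)\big)\big|\le\delta/8,\qquad Z_M(\mathbf y)\le 3/2 .$$

Since $\Phi_M$ takes integer values, a non-minimizer falls short of the maximum of $Z_M$ by at least $3\delta/4$. Lemma 3 completes the proof. $\square$

The following theorem is a converse to the visibility bound of [1]. It applies to every tree of bounded degree, and the tables do not depend on the query.

**Theorem 5** *There is a randomized polynomial procedure that takes a rooted tree with at most $d$ children per node and an Exact Cover instance with $m$ sets, and equips the tree with tables of cardinality at most $3^d+2$. If an exact cover exists, then for each query with $\kappa\ge1+m\ln(100m)$, with probability at least $0.99$, an exact cover can be read from every MAP solution in polynomial time.*

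**Proof** Number the elements of the universe, and encode a set $U$ by the integer $\sum_{j\in U}(n+1)^j$. Label each node independently with a uniformly random set of the instance. Apply Lemma 4 with $r=1$, where $a_v$ encodes the label of $v$ and $t$ encodes the universe.

A cluster has at most one neighbour that is not a child of one of its nodes. So some group has at least $m\ln(100m)$ members. The probability that this group misses a label is at most $m(1-1/m)^{m\ln(100m)}\le0.01$.

If it misses none, its term in $\Phi_M$ can be made zero. The groups are disjoint, so every MAP solution makes that term zero. A sum of at most $n$ codes has no carries. Hence the members of the group with $y_v=1$ are labelled by an exact cover. $\square$

**Corollary 6** *Consider trees of degree at most $\Delta$ and cardinality at most $3^d+2$, without evidence.*

*(a) If $\lambda>1$, MAP is NP-hard at density $q$. Under rETH it cannot be solved at density $q$ in time $N^{O(1)}2^{o(n^\alpha/\log n)}$.*

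*(b) If $\lambda=1$, then under rETH it cannot be solved at density $q$ in time $N^{O(1)}2^{o(\log^3n/\log\log n)}$.*

**Proof** Lemma 15 in the appendix gives trees on which $\kappa\ge1+m\ln(100m)$ with probability at least $0.95$. They satisfy $n^\alpha=\Theta(m\log m)$ in case (a), and $\log^3n=\Theta(m\log m)$ in case (b).

Apply Theorem 5, draw an independent query and run the assumed algorithm. If an exact cover exists, one is found with probability at least $2/3-0.06>1/2$. In case (a) the reduction is polynomial. In both cases the stated running time is $2^{o(m)}$, and so is the time of the reduction. $\square$

With bounded cardinality, the approximation scheme of [1] applies to every query on a tree. Without that bound, the inapproximability proved in [1] extends to random queries above the threshold, under a somewhat stronger assumption.

**Theorem 7** *Let $\lambda>1$ and fix $0<\beta<1$. Consider trees of degree at most $\Delta$ and unbounded cardinality, without evidence. Suppose that a quasi-polynomial algorithm, on every such tree and with probability at least $2/3$ over a query of density $q$, returns an instantiation whose probability is within a factor $2^{N^\beta}$ of the optimum. Then every problem in NP has a randomized quasi-polynomial algorithm.*

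**Proof** Take an Exact Cover instance with at most $m$ sets and at most $m$ elements. Label a complete $d$-ary tree of height $H=O(\log m)$ with random sets. Call it *good* if some group contains every label. By Lemma 15 and the argument of Theorem 5, $H$ can be chosen so that the tree is good with probability at least a constant $c>0$.

Apply Lemma 4 with one coordinate per element. Here $a_v$ is the indicator vector of the label, and $t$ is the all-ones vector. The network has size polynomial in $m$, and $\delta\ge2^{-O(\log^2m)}$.

Take $J$ independently labelled copies. Make the root of each a child of a leaf of the previous one, with a table that ignores the parent. The result is a tree of degree at most $\Delta$ whose distribution is the product of those of the copies. For large $J$, with probability at least $0.95$ there are at least $cJ/2$ good copies.

In the returned instantiation, replace all states outside $\{0,1\}$ by $0$. This cannot lower its probability. Suppose that an exact cover exists but no group exhibits one. Then every good copy loses a factor $1-\delta/2$, so the approximation ratio is at least $e^{c\delta J/4}$.

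For $J$ quasi-polynomial in $m$ we have $N\le Jm^{O(1)}$. A suitable $J=2^{O(\log^2m)}$ therefore makes this ratio exceed $2^{N^\beta}$. So the algorithm finds an exact cover with probability above $1/2$, in time quasi-polynomial in $m$. $\square$

We turn to networks with cycles. A *counting circuit* $\Gamma$ is a connected directed graph of total degree at most three, with $\gamma\ge2$ nodes called *gates* and with edges called *wires*. Some gates are *inputs* and have a single wire, which is outgoing. Every other gate accepts certain patterns of bits on its wires. Let $f(x)$ count the assignments of bits to the wires that equal $x$ at the inputs and are accepted by all other gates.

Finding a maximizer of $f$ is $\mathrm{NP^{PP}}$-hard. Indeed, write a Boolean circuit for $\phi(x,u)$ with explicit fan-out gates. Let the gates for $u$ accept either bit, and let a final gate accept only the output $1$. Then $f(x)$ counts the satisfying $u\in\{0,1\}^k$. To read the answer from a maximizer, add an input $x_0$ and a counted bit $u_0$. Use the formula that equals $\phi$ when $x_0=1$, and equals "$u_0=0$ or $u=0$" when $x_0=0$. Its counts are $2f(x)$ and $2^k+1$, so the bit $x_0$ of any maximizer decides E-MAJSAT.

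We cannot decide in advance where the circuit will sit in the network. We therefore reserve a region for each of its parts, and let the summation range over all placements.

**Definition 8** *Take a directed acyclic graph with a designated set of observed nodes. A* layout *of $\Gamma$ consists of pairwise disjoint sets $C_g$ of unobserved nodes, one for each gate, and sets $R_a$ of arcs, one for each wire. Its* congestion *is the largest number of sets $R_a$ that contain one arc.*

*Given a query, let $I$ consist of the MAP and observed nodes. A* routing *consists of:*

- *a node $v_g\in C_g$ for each gate, which is a MAP variable if $g$ is an input and is hidden otherwise;*
- *for each wire $a$ from $g$ to $g'$, a path from $v_g$ to $v_{g'}$ made of open arcs of $R_a$, traversed in either direction.*

*Every hidden node on these paths must have a descendant in $I$. Different paths may overlap.*

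**Lemma 9** *Suppose that the numbers of parents and children, and the congestion, are bounded by constants. From a layout one can compute in polynomial time tables of bounded cardinality with the following property. Let every observed node have state $0$. For every query and every routing, every MAP solution assigns a maximizer of $f$ to the input nodes of the routing.*

**Proof** The colour of an arc records, for each wire $a$ whose set $R_a$ contains it, either that $a$ is absent, or a direction and a bit for $a$. It also contains a binary flag. The blank colour has no wire and no flag. With congestion $\rho$, at most $2\cdot5^\rho$ colours are needed. Unused colours get weight zero.

A wire *passes* a node if it occurs on exactly two arcs there, once directed in and once directed out, with the same bit. Let $L$ be the number of arcs, and put $\eta=\frac12(\varepsilon/(r+1))^L$. Define the local weight of a node $v$ as follows.

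- It is $1$ if every wire is absent at $v$ or passes $v$.
- It is $\eta$ if $v\in C_g$, every wire of $g$ occurs on exactly one arc at $v$ with its proper direction, all other wires are absent or pass, and the bits are acceptable. We then say that $v$ *hosts* $g$.
- It is $0$ otherwise.

For an input $g$, the bit is acceptable if $v\in I$ and the bit equals $y_v$. For any other gate, the bits are acceptable if $v\notin I$ and $g$ accepts them. These weights ignore the flags. They define $S_v$, with $b_v=0$, and they define $T_v(i,o)$ for $o\neq\emptyset$. Apply Lemma 3. All terms of (2) are nonnegative.

In a nonzero term, the arcs carrying a wire from $g$ to $g'$ form disjoint cycles and paths. The paths lead from the hosts of $g$ to the hosts of $g'$, so the two gates have equally many hosts. As $\Gamma$ is connected, all gates have the same number $j$ of hosts, and the term has a factor $\eta^{j\gamma}$.

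The terms with $j=0$ do not depend on $\mathbf y$. Those with $j\ge2$ total at most $\eta^{2\gamma}(r+1)^L\le\eta^\gamma\varepsilon^L/2$.

Group the terms with $j=1$ by their *shape*, obtained by erasing the bits from the colouring. Call a shape admissible if it meets all the conditions for a nonzero term that do not concern bits. This notion does not depend on $\mathbf y$. In an admissible shape, each wire consists of one path and possibly some cycles, and each of these carries one bit. A shape with $k$ cycles in total therefore contributes

$$\eta^\gamma\,\varepsilon^{|c|}\,2^k\,f(x),$$

where $x$ lists the values of $\mathbf y$ at the hosts of the inputs.

Let $x^*$ maximize $f$. Let $\mathbf y^*$ give the value $x_g^*$ to all MAP variables in $C_g$, for each input $g$. This maximizes the contributions of all these shapes at once.

A routing gives an admissible shape. Put the wires on its paths, and flag a directed path of open arcs from each of its hidden nodes to a node of $I$. Then every hidden node with a non-blank incoming arc has a non-blank outgoing arc, as (1) requires.

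If $\mathbf y$ does not maximize $f$ at the inputs of this routing, it loses at least $\eta^\gamma\varepsilon^L$ against $\mathbf y^*$ on that shape. The terms with $j\ge2$ cannot make up the loss. So $\mathbf y$ is not a MAP solution. $\square$

**Theorem 10** *If $\lambda>1$, MAP is $\mathrm{NP^{PP}}$-hard at density $q$ on networks with evidence that have degree at most $\Delta$ and cardinality bounded by a constant depending only on $\Delta$.*

**Proof** For each gate $g$ that is not an input, let $C_g$ consist of $k$ root nodes with $\Delta$ stubs each. For each wire of $g$, add $\ell$ further stubs, called its *sockets*. Here $k$ is a large even multiple of $\gamma$, and $\ell=\Theta(k)$ is given by Lemma 16. Take a uniformly random perfect matching of all the stubs of $g$. Then add nodes as follows.

- When stubs of two different nodes are matched, give those nodes an observed common child.
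- For a wire between two gates that are not inputs, pair its two sets of sockets by a uniformly random bijection. When both sockets of a pair are matched to nodes, give those nodes an observed common child.
- For the wire of an input $g$, give an unobserved child to the node matched to each socket, if there is one. These children form $C_g$.

Each stub creates at most one edge of the interaction graph, so the degree is at most $\Delta$. For a wire $a$ from $g$ to $g'$, let $R_a$ contain all arcs leaving $C_g\cup C_{g'}$. The congestion is at most three. Choose the tables by Lemma 9, and then draw the query.

By Lemma 16, except with probability $\gamma e^{-\Omega(k)}$, each gate that is not an input has a connected hidden set $K_g\subseteq C_g$ matched to $\Omega(k)$ sockets of each of its wires. Given these sets, the bijection of a wire fails to link $K_g$ to $K_{g'}$ with probability $e^{-\Omega(k)}$. Similarly, for the wire from an input $g$ to $g'$, the set $K_{g'}$ has no MAP child in $C_g$ with probability $e^{-\Omega(k)}$.

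If none of these failures occurs, choose such a MAP child for each input, and any $v_g\in K_g$ for each other gate. The required paths of open arcs exist. Each hidden node on them has a child in $I$, namely a neighbour on its path.

We thus find a routing in polynomial time with probability at least $0.95$. With probability above $0.6$, the assumed algorithm then yields a maximizer of $f$, and so decides the E-MAJSAT instance. $\square$

**Theorem 11** *If $q<1/2$, MAP is $\mathrm{NP^{PP}}$-hard at density $q$ on grids without evidence whose cardinality is bounded by an absolute constant.*

**Proof** Number the gates $1,\dots,\gamma$. Take a grid of side $(\gamma+1)\ell$, where $\ell$ is a large multiple of $\gamma$. Divide it into $\ell\times\ell$ blocks $B_{i,j}$, indexed by row and column. Put $C_g=B_{g,g}\cup B_{g,g+1}$.

The *corridor* of a wire $a$ from $g$ to $g'$ runs along a row of blocks from $B_{g,g}$ to $B_{g,g'}$, and then along a column to $B_{g',g'}$. Let $R_a$ consist of the arcs whose tails lie in this corridor or in $C_g$. An arc with its tail in $B_{i,j}$ serves only wires leaving gate $i$ or entering gate $j$. So the congestion is at most six. Choose the tables by Lemma 9.

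By (P1), (P2) and a union bound, both of the following hold with probability at least $0.95$.

- Every rectangle made of two adjacent blocks has a hidden lengthwise crossing in the moral graph.
- Every $\ell$ consecutive nodes of a row include a MAP variable.

Each block then has a hidden horizontal crossing and a hidden vertical crossing. Fix one of each. They intersect by planarity, and we call their union the cross of the block. The crosses of two adjacent blocks are joined by the lengthwise crossing of their rectangle.

Choose $u_g$ on the cross of $B_{g,g}$. For each wire from $g$ to $g'$, a hidden path of the moral graph joins $u_g$ to $u_{g'}$ inside the corridor. Replace each of its diagonal edges by the two arcs to the common child. This gives a walk of open arcs in $R_a$.

If $g$ is not an input, put $v_g=u_g$. If it is an input, let $v_g$ be the first MAP variable after $u_g$ in its row. This node lies in $C_g$, and we extend the walk to it along the row. Shorten each walk to a path.

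Every hidden node on these paths has a MAP variable later in its row, because the last column of blocks contains no corridor. We have therefore found a routing, and we conclude as in Theorem 10. $\square$

## 4. Algorithms for random queries

The upper bounds come from eliminating the hidden variables first. The next lemma is a form of constrained elimination [2] and of the visibility argument in [1].

**Lemma 12** *(a) For fixed treewidth $w$, a MAP solution can be found in time $N^{O(1)}z^{(w+1)(\kappa+1)}$.*

*(b) If $z$ is bounded and the hidden variables induce a graph of treewidth $O(\log n)$, a MAP solution can be found in polynomial time with an NP oracle.*

**Proof** The unobserved variables of a table form a clique. So a table that involves a cluster $K$ involves no unobserved variables outside $K$ and its set $\partial K$ of MAP neighbours.

For (a), sum out $K$ once for each instantiation of $\partial K$. This takes time $N^{O(1)}z^{w+1+\kappa}$ and produces a factor on $\partial K$. It remains to maximize a product of factors on the MAP variables.

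In a tree decomposition of width $w$, replace each hidden variable by the set $\partial K$ of its cluster. A MAP variable now occupies the bags that previously met it or one of its adjacent clusters. These bags form a subtree, since those vertices form a connected set. Every factor fits in a bag, and bags have at most $(w+1)(\kappa+1)$ variables. Max-product elimination gives the bound.

For (b), a decomposition of the hidden graph of width $O(\log n)$ can be found in polynomial time [15]. With it, $p(\mathbf y,\mathbf e)$ is computable in polynomial time for any $\mathbf y$. All these values have a common denominator of polynomial length. Binary search with an NP oracle finds the optimum, and further calls fix the MAP variables one at a time. $\square$

**Theorem 13** *For every network and evidence, the following hold with probability $1-O(1/n)$ over a random query of density $q$. In (a)–(d) the degree is at most $\Delta$.*

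*(a) For fixed treewidth and $\lambda<1$, MAP takes time $N^{O(1)}z^{O(\log n)}$. This is polynomial for bounded $z$.*

*(b) In trees with $\lambda=1$, it takes time $N^{O(1)}z^{O(\log^3n)}$.*

*(c) In trees with $\lambda>1$, it takes time $N^{O(1)}z^{O(n^\alpha\log^2n)}$.*

*(d) For bounded $z$, arbitrary treewidth and $\lambda<1$, it takes polynomial time with an NP oracle.*

*(e) In grids with bounded $z$ and $q\ge1/2$, it takes polynomial time with an NP oracle.*

**Proof** The visibility is at most $\Delta$ times the size of the largest cluster. Parts (a)–(d) therefore follow from Lemmas 12 and 14. Part (e) follows from Lemmas 12 and 17. $\square$

The oracle in (d) is needed, since that problem is NP-hard at every density. To see this, write a satisfiable Boolean circuit as a counting circuit, and subdivide each input wire by a long chain of identity gates. Use one root variable per gate, ranging over its accepted patterns (both bits for an input). Use one observed child per wire to force agreement. With high probability each chain contains a MAP variable, and then any instantiation of positive probability reveals a satisfying input.

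## 5. Final remarks

In the classes studied here, a random query lowers the complexity of MAP when the hidden variables fail to percolate. Above the percolation threshold, NP-hardness in trees and $\mathrm{NP^{PP}}$-hardness in general networks both hold for typical queries. Theorem 5 is not tied to independent sampling, since it applies to any distribution of queries with large visibility. Theorems 11 and 13(e) also bear on benchmarks: grid instances with at least half of the variables queried at random have asymptotically easy summations, so they do not test the part of MAP that lies beyond NP.

The results have some limits. The constant cardinalities in Theorems 10 and 11 are large, and we make no claim about binary variables. The reductions for exact MAP use very small differences between probabilities; for trees of bounded cardinality, the approximation scheme of [1] makes this unavoidable. Finally, for general graphs at $\lambda=1$, we do not know whether an NP oracle suffices.

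## Appendix A. Percolation estimates used in the proofs

The methods here are standard. Lemma 14 uses a moment bound in the style of Aizenman and Newman [16]. Lemma 16 uses the exploration process of Molloy and Reed [17]. Lemma 17 counts circuits by scale, as in critical first-passage percolation [18].

**Lemma 14** *Take a graph with at most $n$ vertices and degree at most $\Delta$. With probability $1-O(1/n)$, all clusters have size $O(\log n)$ if $\lambda<1$. In a forest, with the same probability, they have size $O(\log^3n)$ if $\lambda=1$, and $O(n^\alpha\log^2n)$ if $\lambda>1$.*

**Proof** Explore the cluster of a hidden vertex one neighbour at a time. If it has more than $k$ vertices, at least $k$ of the first $dk+1$ vertices examined are hidden. For $\lambda<1$ this has probability $e^{-\Omega(k)}$. A union bound gives the first claim.

Root a forest so that each vertex has at most $d$ children. There are at most $n$ downward paths with $L$ vertices. For a suitable $L=O(\log n)$, none of them is entirely hidden, except with probability $nh^L\le1/n$.

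Let $Y_v$ count the descendants $x$ of $v$ at distance less than $L$, including $v$, for which the path from $v$ to $x$ is hidden apart from $v$. Outside the exceptional event, a cluster with top vertex $v$ has size $Y_v$. For every $v$,

$$\mathbb E\,Y_v\le X:=\sum_{j<L}h^j\min(d^j,n).$$

We have $X\le L$ if $\lambda=1$, and $X=O(n^\alpha)$ if $\lambda>1$.

Expand $\mathbb E\,Y_v^k$ as a sum over descendants $x_1,\dots,x_k$. The path to $x_i$ leaves the union of $v$ and the earlier paths at one of at most $iL$ vertices. From each of these, the possible continuations have total probability at most $X$. Hence $\mathbb E\,Y_v^k\le k!\,(LX)^k$, and Markov's inequality gives $\Pr(Y_v\ge ekLX)\le e^{-k}$. Take $k=\lceil2\ln n\rceil$ and a union bound over $v$. $\square$

**Lemma 15** *In the complete $d$-ary tree of height $H$, the root lies in a cluster with*

- *$\Omega(\lambda^H)$ MAP children with probability $\Omega(1)$, if $\lambda>1$;*
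- *$\Omega(H^3)$ MAP children with probability at least $2^{-O(H)}$, if $\lambda=1$.*

*Consequently, for all large $H$ one can construct trees with at most $d$ children per node such that, with probability at least $0.95$, $\kappa=\Omega(n^\alpha)$ in the first case and $\kappa=\Omega(\log^3n)$ in the second. They have $n=\Theta(d^H)$ and $n=2^{\Theta(H)}$ nodes, respectively.*

**Proof** Condition on the root being hidden. The sizes $W_j$ of the levels of its cluster form a branching process with offspring distribution $\mathrm{Bin}(d,h)$.

If $\lambda>1$, then $\mathbb EW_j=\lambda^j$ and $\mathbb EW_j^2=O(\lambda^{2j})$. So $W_{H-1}\ge\lambda^{H-1}/2$ with probability $\Omega(1)$. A constant fraction of the children of these nodes are MAP variables, with probability tending to one.

If $\lambda=1$, consider the probability that

$$k+\sqrt k\le W_{j+1}\le k+2\sqrt k\qquad\text{given } W_j=k .$$

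It is positive for every $k\ge1$, and it has a positive limit by the central limit theorem. So it is at least a constant $c>0$. With probability at least $c^H$, these events occur at all levels. In that case $\sqrt{W_{j+1}}\ge\sqrt{W_j}+1/3$, so $W_j\ge j^2/9$. Level $j$ has $dW_j-W_{j+1}\ge W_j-2\sqrt{W_j}$ MAP children. These add up to $\Omega(H^3)$.

For the last claim, take $O(1)$ or $2^{O(H)}$ copies, respectively. Attach the root of each to a leaf of the previous one. $\square$

**Lemma 16** *Let $\lambda>1$. For large even $k$ there is an even $\ell=\Theta(k)$ with the following property. Take $k$ nodes with $\Delta$ stubs each and at most three sets of $\ell$ sockets, and match all stubs and sockets uniformly at random. Hide each node independently with probability $h$. With probability $1-e^{-\Omega(k)}$, one can find in polynomial time a connected set of hidden nodes that is matched to $\Omega(k)$ sockets of each set.*

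**Proof** Choose $0<\nu<1/2$ with $(1-2\nu)(\lambda-1)>4\nu$. Let $\ell$ be the largest multiple of $8$ not exceeding $\nu k$. We reveal $\ell/4$ pairs of the matching, one at a time. A node is *fresh* until one of its stubs is selected or matched. Initially no stub is *active*.

At each step, select an active stub if there is one, and otherwise a stub of a fresh node. Reveal its mate. Neither of the two is active afterwards. If the mate belongs to a fresh node, reveal whether that node is hidden. If it is, its other $d$ stubs become active. At every time, the active stubs belong to one connected set of hidden nodes.

Each step uses at most two fresh nodes. So the mate belongs to a fresh node with conditional probability at least

$$\frac{\Delta(k-\ell/2)}{\Delta k+3\ell}\ge1-2\nu .$$

The number of active stubs changes by at least $d-1$ for a fresh hidden node, at least $-1$ for a fresh MAP node, and at least $-2$ otherwise. Its conditional drift is thus at least $(1-2\nu)(\lambda-1)-4\nu>0$. By Azuma's inequality it stays positive from step $\ell/8$ onward, except with probability $e^{-\Omega(k)}$. The last $\ell/8$ selected stubs then belong to one connected hidden set.

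At each of those steps, the mate is a socket of any given set with conditional probability at least $(\ell/2)/(\Delta k+3\ell)=\Omega(1)$. A second application of Azuma's inequality completes the proof. $\square$

**Lemma 17** *In a grid with $q\ge1/2$, the hidden variables induce a graph of treewidth $O(\log n)$ with probability $1-O(1/n)$.*

**Proof** Extend the random choice to the whole triangular lattice. Evidence only deletes vertices, so we may ignore it. Distances are taken in the maximum norm.

Fix a vertex $v$. For $j\ge1$, let $A_j$ be the set of sites at distance in $[2^{j-1},2^{j+1})$ from $v$. Let $Q_j$ be the largest number of disjoint hidden paths in $A_j$ whose two ends are at distance $2^{j-1}$ from each other.

For $j\ge3$, cover the box of radius $2^{j+1}$ around $v$ by a bounded number of horizontal strips of width $2^{j-3}$, and likewise by vertical strips. By (P3) and (P4), all strips have lengthwise MAP crossings with probability at least a constant $c>0$. In that case $Q_j=0$, because a path counted by $Q_j$ would traverse a strip. For $j<3$, all of $A_j$ consists of MAP variables with constant probability. After decreasing $c$ if necessary, (P4) gives $\Pr(Q_j\ge k)\le(1-c)^k$ for all $j$.

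The $Q_j$ with $j$ of the same parity are independent. Their sum over the $O(\log n)$ scales that meet the grid is therefore $O(\log n)$, except with probability $n^{-2}$.

Now take a hidden cycle that surrounds $v$, and suppose that its farthest vertex $x$ from $v$ is at distance in $[2^j,2^{j+1})$, with $j\ge1$. Since it surrounds $v$, it contains a vertex at distance at least $2^j$ from $x$. Follow it from $x$ until it first reaches distance $2^{j-1}$ from $x$. This path stays in $A_j$. So the number of disjoint hidden cycles around $v$ is at most $O(1)+\sum_jQ_j$. With probability $1-O(1/n)$, this is at most $k=O(\log n)$ for every $v$.

Repeatedly delete all vertices on the outer face of the hidden graph. A vertex that survives a round is surrounded by a cycle of vertices deleted in that round. Hence nothing survives $k+1$ rounds. The graph is thus $(k+1)$-outerplanar, and such graphs have treewidth at most $3k+2$ [19]. $\square$

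## References

[1] C. P. de Campos. New results for the MAP problem in Bayesian networks. arXiv:1007.3884, 2010. Conference version: New complexity results for MAP in Bayesian networks, IJCAI 2011, 2100–2106.

[2] J. D. Park, A. Darwiche. Complexity results and approximation strategies for MAP explanations. *J. Artificial Intelligence Research* 21, 2004.

[3] C. P. de Campos. NP-hardness of MAP in ternary tree Bayesian networks. Technical Report IDSIA-06-13, 2013.

[4] C. P. de Campos. Almost no news on the complexity of MAP in Bayesian networks. PGM 2020, PMLR 138, 149–160.

[5] R. Marinescu, J. Lee, R. Dechter, A. Ihler. AND/OR search for marginal MAP. *J. Artificial Intelligence Research* 63, 2018.

[6] H. Bennett, D. Reichman, I. Shinkar. On percolation and NP-hardness. *Random Structures & Algorithms* 54, 2019.

[7] D. E. Browne, M. B. Elliott, S. T. Flammia, S. T. Merkel, A. Miyake, A. J. Short. Phase transition of computational power in the resource states for one-way quantum computation. *New J. Physics* 10, 2008.

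[8] P. Turakainen. Generalized automata and stochastic languages. *Proc. American Mathematical Society* 21, 1969.

[9] J. Kempe, A. Kitaev, O. Regev. The complexity of the local Hamiltonian problem. *SIAM J. Computing* 35, 2006.

[10] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Computer and System Sciences* 63, 2001.

[11] M. L. Littman, J. Goldsmith, M. Mundhenk. The computational complexity of probabilistic planning. *J. Artificial Intelligence Research* 9, 1998.

[12] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Computing* 20, 1991.

[13] H. Kesten. *Percolation Theory for Mathematicians*. Birkhäuser, 1982.

[14] B. Bollobás, O. Riordan. *Percolation*. Cambridge University Press, 2006.

[15] N. Robertson, P. D. Seymour. Graph minors XIII: The disjoint paths problem. *J. Combinatorial Theory B* 63, 1995.

[16] M. Aizenman, C. M. Newman. Tree graph inequalities and critical behavior in percolation models. *J. Statistical Physics* 36, 1984.

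[17] M. Molloy, B. Reed. A critical point for random graphs with a given degree sequence. *Random Structures & Algorithms* 6, 1995.

[18] J. T. Chayes, L. Chayes, R. Durrett. Critical behavior of the two-dimensional first passage time. *J. Statistical Physics* 45, 1986.

[19] H. L. Bodlaender. A partial $k$-arboretum of graphs with bounded treewidth. *Theoretical Computer Science* 209, 1998.
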